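# Exact Worst-Case Gains in the Strong iISS Property for Flow Networks with Proportional Service

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Strong integral Input-to-State Stability (Strong iISS) analysis of Nilsson and Coogan shows that standard dynamical flow networks stay bounded under time-varying inflows if the link utilizations sum to at most $\rho<1$. This paper determines how much mass such networks can hold. We consider networks with $n$ links, arbitrary capacities and fixed routing, in which a link with mass $x_i$ uses at least the fraction $x_i/(\kappa+\|x\|)$ of its capacity. The worst-case asymptotic peak of the total mass $\|x\|$ is exactly $\kappa((1-\rho)^{-n}-1)$, although no equilibrium holds more than $\kappa\rho/(1-\rho)$. For every $n$, we also find the exact worst-case time average of every convex non-decreasing function of the total mass. As $n$ grows, the worst-case mean tends to $\kappa\rho/(1-2\rho)$ if $\rho<1/2$, grows like $\kappa\sqrt{n/2}$ if $\rho=1/2$, and is of order $(4\rho(1-\rho))^{-n}$ if $\rho>1/2$. These values are approached by a single junction under proportional allocation, with widely separated capacities and periodic inflows.

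**Index Terms**—dynamical flow networks, input-to-state stability, asymptotic gain, proportional allocation

## I. Introduction

Dynamical flow networks describe how vehicles, packets or jobs move between links of limited capacity. A stability certificate tells the operator that the queues remain bounded. To dimension buffers or estimate delays, the operator also needs the size of the bound.

Nilsson and Coogan [1] gave a certificate based on the Strong iISS property [2], which allows cycles, several commodities, non-monotone dynamics and time-varying inflows. For the usual saturating outflow functions, it requires that the sum of the link utilizations, here called the *load*, stays below some $\rho<1$. Their estimate concerns a weighted sum of the link masses. Converting it to the total mass costs a factor $h$, the ratio between the largest and smallest weight, and $h$ can be arbitrarily large even with two links. No such factor appears at equilibrium. One may therefore hope for a gain that depends on the load alone.

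Other stability results for these models mainly concern constant inflows. Proportional allocation is then stabilizing in the interior of the capacity region [3], [4], and free-flow equilibria of a related multi-commodity model are locally stable [5]. The closest quantitative results come from online scheduling. For total flow time, round robin has a bounded competitive ratio when its server is more than twice as fast as the adversary's [8], and an unbounded one when it is less than twice as fast [6], [7]. The critical load $1/2$ below is the fluid counterpart of that fact. The scheduling lower bounds use jobs whose sizes are tuned so that they finish together, which a memoryless link cannot reproduce. Those works also do not give the worst case for a prescribed number of links.

In this paper, we solve the worst-case problem for networks in which every link receives at least a proportional share of service, with an overhead parameter $\kappa$ (Assumption 2). For this class we prove the following.

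1. With $n$ links, the worst-case asymptotic peak of the total mass is exactly $\kappa((1-\rho)^{-n}-1)$. Hence no positive load, however small, admits a peak gain that is independent of the network.
2. For every $n$ and every convex non-decreasing cost of the total mass, the worst-case average cost is given exactly by a recursion. For the mean mass, it reads
$$M_1=\frac{\kappa\rho}{1-\rho},\qquad M_{n+1}=M_n+\frac{\big(\kappa\rho-(1-2\rho)M_n\big)^2}{4\rho(1-\rho)M_n}.\tag{1}$$
3. As $n\to\infty$, the worst-case average costs are those of a Pareto distribution. The $p$-th moment of the mass, $p\ge1$, is bounded uniformly over all networks if and only if $\rho<1/(p+1)$.
4. The factor $h$ can be replaced by $h^\rho$, up to a constant depending on $\rho$, and by no smaller power of $h$.

The lower bounds in the first three statements need no routing. They come from local networks, for which the load condition of [1] is essentially necessary as well as sufficient, and they use widely separated capacities. The lower bound in the fourth uses a line of links that share one server.

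The upper bounds are built from truncations of the Lyapunov function in [1]. Truncated workloads are a classical tool in queueing theory [9]. The way we combine them, and the shape of the extremal inflows, were suggested by Garsia's convexity inequality for martingales [10], by sharp finite-horizon versions of Doob's inequality [11], and by pathwise proofs of martingale inequalities [12]. Our proofs do not rely on those results.

Section II introduces the model and the gains. Section III proves the upper bounds, and Section IV shows that they cannot be improved. Section V contains examples, including exponential lower bounds for multi-commodity flows on two links.

### A. Notation

The non-negative reals are denoted by $\mathbb R_+$, and $\|x\|$ is the $\ell_1$ norm of a vector $x$. For a $1$-periodic function $\varphi$, we write $|\varphi|_1=\int_0^1|\varphi|$. Relations involving derivatives hold almost everywhere. The constants $\kappa>0$ and $\rho\in(0,1)$ are fixed throughout, and
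$$\epsilon=1-\rho .$$

## II. Model

We follow [1]. The network is a directed multigraph without self-loops. Its set of links is $\mathcal E$, and $\mathcal E_v$ is the set of links entering node $v$. Link $i$ has capacity $c_i>0$, mass $x_i\ge0$, outflow $z_i\ge0$ and exogenous inflow $\lambda_i\ge0$. A constant fraction $R_{ij}\ge0$ of its outflow continues to the downstream link $j$, where $\sum_jR_{ij}\le1$. A *trajectory* is a locally absolutely continuous solution of
$$\dot x=\lambda-(I-R^T)z .\tag{2}$$

**Assumption 1:** The spectral radius of $R$ is less than one.

**Assumption 2:** The outflows satisfy
$$z_i\ge \frac{c_ix_i}{\kappa+\|x\|},\qquad i\in\mathcal E .$$

**Remark 1:** Assumption 2 holds for proportional allocation,
$$z_i=\frac{c_ix_i}{\kappa+\sum_{j\in\mathcal E_v}x_j},\qquad i\in\mathcal E_v,\tag{3}$$
and for the differential inclusion with service phases in [1, Example 2]. Since $1-e^{-s}\ge s/(1+s)$, it holds with $\kappa=1$ for $z_i=c_i(1-e^{-x_i})$. It also holds for the perfectly mixed multi-commodity version of this outflow [1, Sec. V-B], if each link is replaced by one parallel copy per commodity. In that case the number of links below is the number of copies.

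Let $a=(I-R^T)^{-1}\lambda$, and let $w$ be the positive vector defined by
$$w_i=\frac1{c_i}+\sum_jR_{ij}w_j .\tag{4}$$
Thus $w_i$ is the service time still owed to a unit of mass on link $i$. The load is $\sum_ia_i(t)/c_i=w^T\lambda(t)$. We call a trajectory *admissible* if Assumptions 1 and 2 hold and the load is at most $\rho$ for almost all $t$.

The Lyapunov function of [1, Theorem 2] is $V=w^Tx$. Along admissible trajectories,
$$\dot V=w^T\lambda-\sum_i\frac{z_i}{c_i}\le\rho-\frac{\|x\|}{\kappa+\|x\|}.$$
Hence every equilibrium has $\|x\|\le\kappa\rho/\epsilon$, while in general this inequality gives
$$\limsup_{t\to\infty}\|x(t)\|\le h\,\frac{\kappa\rho}{\epsilon},\qquad h=\frac{\max_iw_i}{\min_iw_i}.\tag{5}$$
The following quantities measure how far (5) can be improved.

**Definition 1:** A *cost* is a convex non-decreasing function $\ell:[\kappa,\infty)\to\mathbb R$. The worst-case peak and the worst-case average cost are
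$$P_n=\sup\,\limsup_{t\to\infty}\|x(t)\|,\qquad \Gamma_n(\ell)=\sup\,\limsup_{T\to\infty}\frac1T\int_0^T\ell(\kappa+\|x(t)\|)\,dt .$$
Both suprema range over all networks with at most $n$ links and all their admissible trajectories. The worst-case mean mass $M_n$ is $\Gamma_n(\ell)$ for $\ell(y)=y-\kappa$.

In particular, suppose that all these networks satisfy an input-to-state estimate $\|x(t)\|\le\beta(\|x(0)\|,t)+\mu(\rho)$ with a common gain $\mu$. Then $\mu(\rho)\ge P_n$, even if the decaying term $\beta$ depends on the network.

## III. Upper Bounds on the Gains

We first introduce a family of linear Lyapunov functions. We then use it to bound the peak and the average cost.

### A. Truncated Lyapunov Functions

Let $m_1>\dots>m_r$ be the distinct values of the weights $w_i$, so that $r\le n$. Put $Y=\kappa+\|x\|$ and $S_0=\kappa$. For $1\le k\le r$, put
$$S_k=\kappa+\sum_{i:\,w_i\ge m_k}x_i,\qquad V_k=\kappa m_k+\sum_i\min(w_i,m_k)\,x_i .$$
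The definitions give
$$0<V_k\le m_kY,\qquad V_r=m_rY,\qquad V_{k-1}-V_k=(m_{k-1}-m_k)S_{k-1}\quad(k\ge2).\tag{6}$$

**Lemma 1:** Along every admissible trajectory, $\dot V_k\le S_{k-1}/Y-\epsilon$ for $1\le k\le r$.

*Proof:* Let $v_i=\min(w_i,m_k)$. By (2),
$$\dot V_k=v^T\lambda-\sum_i\Big(v_i-\sum_jR_{ij}v_j\Big)z_i ,$$
and $v^T\lambda\le w^T\lambda\le\rho$. If $w_i>m_k$, the coefficient in parentheses is non-negative, because $v_i=m_k\ge v_j$ for all $j$. If $w_i\le m_k$, it is at least $1/c_i$ by (4). The links of the second kind hold the mass $Y-S_{k-1}$. Assumption 2 therefore gives $\dot V_k\le\rho-(Y-S_{k-1})/Y$. ∎

### B. The Peak Mass

**Theorem 1:** Every admissible trajectory of a network with at most $n$ links satisfies
$$\limsup_{t\to\infty}\big(\kappa+\|x(t)\|\big)\le\frac{\kappa}{\epsilon}\prod_{k=2}^r\frac1{\epsilon+\rho\,m_k/m_{k-1}}\le\kappa\min\Big\{\frac1{\epsilon^{n}},\frac{h^\rho}{\epsilon}\Big\}.$$

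*Proof:* Let $U_k=V_k/m_k$, so that $U_k\le Y=U_r$. Lemma 1 gives $m_k\dot U_k\le S_{k-1}/U_k-\epsilon$. For $k=1$, this implies $\limsup U_1\le\kappa/\epsilon$.

For $k\ge2$, let $\delta_k=m_k/m_{k-1}$. By (6), $S_{k-1}=(U_{k-1}-\delta_kU_k)/(1-\delta_k)$, and hence
$$(1-\delta_k)\,m_k\dot U_k\le\frac{U_{k-1}}{U_k}-(\epsilon+\rho\delta_k).$$
It follows that $\limsup U_k\le(\limsup U_{k-1})/(\epsilon+\rho\delta_k)$, which proves the first inequality. The second follows from $\epsilon+\rho\delta_k\ge\max\{\epsilon,\delta_k^\rho\}$ and $\prod_{k\ge2}\delta_k=1/h$. ∎

### C. The Average Cost

For $\pi\in[0,1]$, let $g(\pi)=(1-\rho\pi)/\epsilon$, which ranges over $[1,1/\epsilon]$. Given a cost $\ell$, define functions on $[\kappa,\infty)$ by $J_0=\ell$ and
$$J_j(b)=\max_{0\le\pi\le1}\Big\{(1-\pi)\,\ell\big(g(\pi)b\big)+\pi\,J_{j-1}\big(g(\pi)b\big)\Big\}.\tag{7}$$
These functions are continuous. The choice $\pi=1$ shows that $J_j\ge J_{j-1}$, and $J_1(b)=\ell(b/\epsilon)$ is attained at $\pi=0$. Expanding the recursion gives
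$$J_n(\kappa)=\max\sum_{k=1}^n\pi_1\cdots\pi_{k-1}(1-\pi_k)\,\ell(y_k),\qquad y_k=\kappa\,g(\pi_1)\cdots g(\pi_k),\tag{8}$$
where the maximum is over $\pi_1,\dots,\pi_{n-1}\in[0,1]$, with $\pi_n=0$.

We will show that $J_n(\kappa)$ bounds the average cost. The next lemma puts (7) in the form needed for this.

**Lemma 2:** Let $\ell$ be a continuously differentiable cost with $\ell'>0$. Define
$$I_0(b)=\ell(b)+b\ell'(b),\qquad I_j=\ell+\frac{J_j-\ell}{\rho}\quad(j\ge1).$$
Each $I_j$ is continuous, strictly increasing and unbounded, and $I_0\le I_1\le I_2\le\cdots$. Moreover, for $j\ge1$ and $y\ge b\ge\kappa$,
$$\epsilon y\,\ell(y)+(b-\epsilon y)\,I_{j-1}(y)\le b\,J_j(b).\tag{9}$$

*Proof:* By (7),
$$(J_j-\ell)(b)=\max_\pi\Big\{\ell(g(\pi)b)-\ell(b)+\pi\,(J_{j-1}-\ell)(g(\pi)b)\Big\}.$$
Since $g(\pi)\ge1$ and $\ell'$ is positive and non-decreasing, $\ell(g(\pi)b)-\ell(b)$ is non-decreasing in $b$. By induction, so is $J_j-\ell$. Thus each $I_j$, including $I_0$, is $\ell$ plus a continuous, non-negative, non-decreasing function. This gives the first claim.

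For $j\ge1$, the inequality $I_j\le I_{j+1}$ follows from $J_j\le J_{j+1}$. The inequality $I_0\le I_1$ follows from $\ell(b/\epsilon)-\ell(b)\ge\rho b\,\ell'(b)/\epsilon$.

To prove (9), suppose first that $j\ge2$ and $y\le b/\epsilon$. Then $y=g(\pi)b$ for some $\pi\in[0,1]$. The left side of (9) equals $b[(1-\pi)\ell(y)+\pi J_{j-1}(y)]$, so (7) applies.

Otherwise $j=1$ or $b-\epsilon y<0$, and replacing $I_{j-1}$ by $I_0$ does not decrease the left side. The function $y\ell(y)$ has the increasing derivative $I_0$, so it is convex. Therefore
$$\epsilon\Big[y\ell(y)+\Big(\frac b\epsilon-y\Big)I_0(y)\Big]\le b\,\ell(b/\epsilon)=bJ_1(b)\le bJ_j(b).$$
∎

**Theorem 2:** For every cost $\ell$ and every $n\ge1$, $\Gamma_n(\ell)\le J_n(\kappa)$.

*Proof:* The costs $\eta y+\eta^{-1}\int_y^{y+\eta}\ell$ dominate $\ell$, satisfy the hypotheses of Lemma 2, and converge to $\ell$ locally uniformly as $\eta\downarrow0$. By (8), we may therefore assume that $\ell$ satisfies those hypotheses.

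We construct a locally Lipschitz function $W(x)\ge0$ such that, along admissible trajectories,
$$\dot W\le J_r(\kappa)-\ell(Y).\tag{10}$$
Integrating (10) and using $J_r\le J_n$ then proves the theorem.

*Step 1: the Lyapunov function.* Let $s_0=I_r(\kappa)\ge\ell(\kappa)$. For $0\le k\le r$ and $s\ge s_0$, let $\zeta_k(s)=I_{r-k}^{-1}(s)$. By Lemma 2, $\zeta_k(s)$ is well defined, continuous and increasing in $s$, and non-decreasing in $k$. Also $\zeta_0(s_0)=\kappa$. Define
$$H(x)=\max_{s_0\le s_1\le\dots\le s_r}\ \sum_{k=1}^r\int_{s_{k-1}}^{s_k}\big(V_k(x)-m_k\zeta_k(s)\big)\,ds,\qquad W=\frac H\epsilon+\big(s_0-\ell(\kappa)\big)V_1 ,$$
where $s_0$ is fixed and $s_1,\dots,s_r$ vary.

By (6), all integrands are non-positive for $s\ge I_r(Y)$. The maximum is therefore attained with $s_r\le I_r(Y)$. Thus $H$ is locally a maximum of affine functions with bounded slopes, and is locally Lipschitz. Taking all $s_k=s_0$ shows that $H\ge0$.

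Fix a time $t>0$ at which $x(\cdot)$ and $H(x(\cdot))$ are differentiable and Lemma 1 holds. Let $s_1,\dots,s_r$ be a maximizer at that time. The sum with these fixed $s_k$ lies below $H(x(\cdot))$ and touches it at $t$, so
$$\dot H=\sum_{k=1}^r(s_k-s_{k-1})\dot V_k .\tag{11}$$
Put $b_k=\zeta_k(s_k)$, so that $\kappa=b_0\le b_1\le\dots\le b_r$.

*Step 2: optimality conditions.* We claim that
$$S_{k-1}\le b_{k-1}\quad\text{whenever } s_k>s_{k-1}.\tag{12}$$
For $k=1$, both sides equal $\kappa$. For $k\ge2$, a small increase of $s_{k-1}$ is feasible and cannot increase the sum. Hence
$$V_{k-1}-m_{k-1}b_{k-1}\le V_k-m_k\zeta_k(s_{k-1})\le V_k-m_kb_{k-1},$$
and (6) gives (12).

Next, let $K\ge0$ be the smallest index with $s_K=s_r$. We claim that
$$b_K\le Y\le b_r .\tag{13}$$
Increasing $s_r$ is feasible, so $V_r\le m_rb_r$, which is the upper bound. If $K\ge1$, decreasing $s_K,\dots,s_r$ together is feasible, so $m_Kb_K\le V_K\le m_KY$. If $K=0$, then $b_K=\kappa\le Y$.

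*Step 3: a telescoping bound.* Let
$$D_k=\epsilon\kappa\big(s_0-\ell(\kappa)\big)+\sum_{i=1}^k(s_i-s_{i-1})\,b_{i-1}.$$
We show by induction that
$$D_k\le\epsilon b_k\big(s_k-\ell(b_k)\big),\qquad 0\le k\le r.\tag{14}$$
Equality holds for $k=0$. For $k\ge1$, put $j=r-k+1$, $b=b_{k-1}$ and $y=b_k$. Then $s_{k-1}=I_j(b)$ and $s_k=I_{j-1}(y)$. The induction hypothesis, the identity $J_j=\epsilon\ell+\rho I_j$ and (9) give
$$D_k\le\epsilon b\big(s_{k-1}-\ell(b)\big)+(s_k-s_{k-1})b=bs_k-bJ_j(b)\le\epsilon y\big(s_k-\ell(y)\big).$$
This proves (14).

Since $D_K=D_r$ and $s_K=s_r$, the concave function $y\mapsto\epsilon y(s_r-\ell(y))$ is at least $D_r$ at both $b_K$ and $b_r$. By (13),
$$D_r\le\epsilon Y\big(s_r-\ell(Y)\big).\tag{15}$$

*Step 4: the derivative.* Lemma 1, (11) and (12) yield
$$\begin{aligned}\epsilon Y\dot W&\le\sum_{k=1}^r(s_k-s_{k-1})(b_{k-1}-\epsilon Y)+\epsilon\big(s_0-\ell(\kappa)\big)(\kappa-\epsilon Y)\\&=D_r-\epsilon Y\big(s_r-J_r(\kappa)\big),\end{aligned}$$
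where we used $J_r(\kappa)=\epsilon\ell(\kappa)+\rho s_0$. Together with (15), this is (10). ∎

## IV. Tightness of the Bounds

In this section, we show that a single junction approaches the bound $\kappa\epsilon^{-n}$ of Theorem 1 and the bound of Theorem 2. We then evaluate the gains for large networks, and finally consider the dependence on $h$.

### A. Nested Periodic Inflows in Local Networks

Let $\psi:\mathbb R_+\to(0,\infty)$ be non-decreasing and $1$-Lipschitz. Consider $n$ links that enter one node, with $R=0$ and
$$\dot x_k=\lambda_k-\frac{c_kx_k}{\psi(\|x\|)},\qquad k=1,\dots,n.\tag{16}$$
For $\psi(s)=\kappa+s$, this is proportional allocation (3). A second choice of $\psi$ is used in Section V.

The idea is as follows. Mass on a slow link reduces the service share of a faster link, which can then accumulate mass of its own at little cost in load. The slow mass is maintained by switching the inflow between the two links. The switching is rapid for the slow link and slow for the fast one. While the fast link is being fed, the same pattern is repeated with a still faster link.

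To make this precise, fix rational numbers $q_1,\dots,q_{n-1}\in(0,1)$ and put $q_n=0$. Define $N_0=0$, and let $N_k\ge0$ be the unique solution of
$$N_k=N_{k-1}+\rho(1-q_k)\,\psi(N_k).\tag{17}$$
Let $\omega\ge2$ be an integer such that every $\omega q_k$ is an integer, and choose the capacities
$$c_k=\omega^{2k-1}.$$

We describe the inflows in an auxiliary time $\theta$. Let $\chi_k(\theta)$ be $1$ if the fractional part of $\omega^{2k}\theta$ is less than $q_k$, and $0$ otherwise. Put
$$F_1=1,\qquad F_{k+1}=F_k\chi_k,\qquad B_k=F_k-F_{k+1}.$$
At each $\theta$, exactly one of $B_1,\dots,B_n$ equals one, and it marks the link that is fed. By the choice of $\omega$, the function $F_k$ is constant on each period $[i\omega^{-2k},(i+1)\omega^{-2k})$ of $\chi_k$. Hence
$$\int_0^1B_k=q_1\cdots q_{k-1}(1-q_k).\tag{18}$$
The intended total mass is
$$N^*=\sum_{k=1}^nN_kB_k=\sum_{k=1}^n(N_k-N_{k-1})F_k .$$

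**Lemma 3:** The network (16) has a periodic trajectory whose inflow is periodic, piecewise constant and of load exactly $\rho$. In the time $\theta$ defined by $dt=\psi(\|x\|)\,d\theta$, its total mass $N(\theta)$ is $1$-periodic and satisfies
$$|N-N^*|_1\le\frac{6n\,\psi(N_n)}{\epsilon\,\omega}.$$

*Proof:* On $1$-periodic locally integrable functions, define
$$(\mathcal A_k\varphi)(\theta)=\int_0^\infty c_ke^{-c_ku}\varphi(\theta-u)\,du .$$
For $\varphi\ge0$, define
$$\mathcal T\varphi=\rho\sum_{k=1}^n\mathcal A_k\big[B_k\,\psi(\varphi)\big].$$
We have $|\mathcal A_k\varphi|_1\le|\varphi|_1$ and $\sum_kB_k=1$. Hence $\mathcal T$ is a contraction in $|\cdot|_1$ with constant $\rho$. Let $N$ be its fixed point, and put $x_k=\rho\mathcal A_k[B_k\psi(N)]$. Then $\|x\|=N$ and
$$\frac{dx_k}{d\theta}=c_k\big(\rho B_k\psi(N)-x_k\big).$$
In the time $t=\int_0^\theta\psi(N)$, this is (16) with $\lambda_k=\rho c_kB_k$. The load is $\rho\sum_kB_k=\rho$.

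It remains to estimate $N-N^*$. By (17),
$$\mathcal TN^*-N^*=\rho\sum_k\psi(N_k)\big[\mathcal A_kB_k-(1-q_k)F_k\big].$$
Write $B_k=(1-q_k)F_k+F_k(q_k-\chi_k)$ and treat the two terms separately.

The function $F_k$ has at most $2\sum_{1\le j<k}\omega^{2j}\le4\omega^{2k-2}$ jumps per unit of $\theta$. Thus $|F_k(\cdot-u)-F_k|_1\le4\omega^{2k-2}u$, which gives $|\mathcal A_kF_k-F_k|_1\le4/\omega$.

The function $F_k(q_k-\chi_k)$ has integral zero over each period of $\chi_k$. It therefore has a periodic primitive $\Phi$ with $|\Phi|\le\omega^{-2k}$. Integration by parts gives $|\mathcal A_k\Phi'|=c_k|\Phi-\mathcal A_k\Phi|\le2/\omega$.

Hence $|\mathcal TN^*-N^*|_1\le6n\psi(N_n)/\omega$, and the contraction property gives the claim. ∎

### B. The Exact Gains

**Theorem 3:** For every $n\ge1$ and every cost $\ell$,
$$P_n=\kappa\big((1-\rho)^{-n}-1\big),\qquad\Gamma_n(\ell)=J_n(\kappa).$$
Both suprema are unchanged if they are restricted to local networks under proportional allocation, and to periodic trajectories whose inflows are piecewise constant and have constant load $\rho$.

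*Proof:* Theorems 1 and 2 give the upper bounds. For the lower bounds, apply Lemma 3 with $\psi(s)=\kappa+s$, and set
$$\pi_k=\frac{q_k}{\epsilon+\rho q_k}.$$
Then $g(\pi_k)=1/(\epsilon+\rho q_k)$. Equation (17) shows that $\kappa+N_k$ is the number $y_k$ in (8), and (18) gives
$$y_k\int_0^1B_k=\frac\kappa\epsilon\,\pi_1\cdots\pi_{k-1}(1-\pi_k).\tag{19}$$

The average cost of the periodic trajectory, in the original time, is
$$\frac{\int_0^1(\kappa+N)\,\ell(\kappa+N)\,d\theta}{\int_0^1(\kappa+N)\,d\theta}.$$
By Theorem 1 and periodicity, $\kappa+N\le\kappa\epsilon^{-n}$ for every $\omega$. The function $y\ell(y)$ is Lipschitz on bounded intervals. As $\omega\to\infty$, we may therefore replace $N$ by $N^*$, and by (19) the average cost converges to the sum in (8). The numbers $\pi_k$, $k<n$, range over a dense subset of $[0,1]$. Hence $\Gamma_n(\ell)\ge J_n(\kappa)$.

For the peak, $N^*=N_n$ on a set whose measure is positive and independent of $\omega$. Thus $\liminf_{\omega\to\infty}\max N\ge y_n-\kappa$. Letting all $q_k\to0$ gives $y_n\to\kappa\epsilon^{-n}$. ∎

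Routing, including routing with cycles, therefore adds nothing to the worst case for a given number of links.

### C. Gains of Large Networks

The peak $P_n$ is unbounded in $n$ at every load. For average costs, there is a single worst-case distribution.

**Corollary 1:** Let $\nu=(1-\rho)/\rho$, and let $Z$ have the Pareto distribution $\mathbb P(Z>u)=u^{-\nu}$, $u\ge1$. For every cost $\ell$,
$$\sup_n\Gamma_n(\ell)=\mathbb E\,\ell(\kappa Z).$$
In particular, for $p\ge1$, the long-run average of $\|x\|^p$ is bounded uniformly over all admissible trajectories of all networks if and only if $\rho<1/(p+1)$.

*Proof:* We may assume that $\ell\ge0$. Note that $g(\pi)=1+(1-\pi)/\nu$, and let
$$Q(b)=\mathbb E\,\ell(bZ)=\nu b^\nu\int_b^\infty\ell(u)u^{-\nu-1}\,du .$$

For the upper bound, suppose that $Q(\kappa)<\infty$. Then $Q$ is convex and non-decreasing, $Q\ge\ell$, and $bQ'(b)=\nu(Q(b)-\ell(b))$. For $y=g(\pi)b$,
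$$(1-\pi)\ell(y)+\pi Q(y)=Q(y)-\frac yb(y-b)Q'(y)\le Q(y)-(y-b)Q'(y)\le Q(b).$$
Induction in (7) gives $J_n\le Q$ for all $n$.

For the lower bound, take $\pi_k=\pi<1$ for all $k<n$ in (8), and let $n\to\infty$. This gives $\sup_nJ_n(\kappa)\ge\mathbb E\,\ell(\kappa g(\pi)^G)$, where $\mathbb P(G=k)=\pi^{k-1}(1-\pi)$ for $k\ge1$. As $\pi\uparrow1$, $G\log g(\pi)$ converges in distribution to an exponential variable of rate $\nu$, which is the law of $\log Z$. Fatou's lemma gives the lower bound.

Finally, $\mathbb E(Z-1)^p$ is finite exactly when $p<\nu$. ∎

**Corollary 2:** The worst-case mean mass satisfies the recursion (1). As $n\to\infty$,
$$M_n\to\frac{\kappa\rho}{1-2\rho}\quad\Big(\rho<\frac12\Big),\qquad M_n\sim\kappa\sqrt{\frac n2}\quad\Big(\rho=\frac12\Big),\qquad M_n\sim\frac{\kappa\,C_\rho}{(4\rho(1-\rho))^{n}}\quad\Big(\rho>\frac12\Big),$$
where $0<C_\rho<\infty$.

*Proof:* Take $\ell(y)=y$ and write $M_n=\kappa\rho\alpha_n$. By homogeneity and Theorem 3, $J_n(b)=(1+\rho\alpha_n)b$, and $\alpha_n\ge\alpha_1=1/\epsilon$. With $u=\rho\pi$, equation (7) becomes
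$$\epsilon(1+\rho\alpha_{n+1})=\max_{0\le u\le\rho}(1-u)(1+u\alpha_n).$$
The unconstrained maximizer is $u=(\alpha_n-1)/(2\alpha_n)>0$. It is at most $\rho$ exactly when $(1-2\rho)\alpha_n\le1$. This is immediate for $\rho\ge1/2$. For $\rho<1/2$, it follows from Corollary 1, since $\mathbb E(Z-1)=\rho/(1-2\rho)$. The maximum is therefore $(1+\alpha_n)^2/(4\alpha_n)$, and rearranging gives (1).

The limit for $\rho<1/2$ is given by Corollary 1. For $\rho=1/2$, the recursion is $M_{n+1}=M_n+\kappa^2/(4M_n)$, so $M_n\to\infty$ and $M_{n+1}^2-M_n^2\to\kappa^2/2$. For $\rho>1/2$, it can be written as
$$4\rho\epsilon\,M_{n+1}=M_n+2\kappa\rho(2\rho-1)+\frac{\kappa^2\rho^2}{M_n}.$$
The increments of $(4\rho\epsilon)^nM_n$ are thus positive and summable. ∎

### D. Dependence on the Weight Ratio

The networks of Lemma 3 have widely separated capacities. Some separation is unavoidable, since by Theorem 1 an exponentially large peak requires an exponentially large $h$. We now show that the exponent $\rho$ in that theorem is optimal. The construction is a fluid version of the round robin instances in [6], [7].

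**Proposition 1:** Let $h>1$. Over all networks with weight ratio at most $h$ and all their admissible trajectories,
$$\kappa h^\rho\le\sup\,\limsup_{t\to\infty}\big(\kappa+\|x(t)\|\big)\le\frac{\kappa h^\rho}{1-\rho}.$$

*Proof:* Theorem 1 gives the upper bound. For the lower bound, take a line of links $L,L-1,\dots,0$, where link $j$ feeds link $j-1$ and the outflow of link $0$ leaves the network. Let $\delta=(h-1)/L$, $c_0=1$ and $c_j=1/\delta$ for $j\ge1$. Then $w_j=1+j\delta$, so the weight ratio is $h$. The links share one server, with $z_j=c_jx_j/Y$. Take $L$ so large that $\eta=\delta\sqrt L<1$.

Use the time $\theta$ with $dt=Y\,d\theta$. For $0\le\theta<h-1$, feed link $j(\theta)=\lceil(h-1-\theta)/\delta\rceil$ with the inflow $\rho/w_{j(\theta)}$, and repeat this periodically in $\theta$. The load is $\rho$. In the time $\theta$, the system is affine and link $j$ drains at the constant rate $c_j$.

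Consider mass that enters at time $s\in[0,h-1)$. Its sojourn in the time $\theta$ is distributed as $G+G_0$. Here $G$ is a sum of $j(s)$ exponential variables of mean $\delta$, $G_0$ is exponential of mean one, and all are independent. Since $\mathbb EG\ge h-1-s$, the fraction that leaves by time $h-1$ is at most
$$\mathbb P(G_0\le\mathbb EG-G)\le\mathbb E|G-\mathbb EG|\le\eta .$$
Also $w_{j(s)}\le h+\delta-s$. Whatever the initial state,
$$Y(\theta)\ge\kappa+(1-\eta)\rho\int_0^\theta\frac{Y(s)}{h+\delta-s}\,ds,\qquad0\le\theta\le h-1 .$$
Comparison with the corresponding integral equation gives
$$Y(h-1)\ge\kappa\Big(\frac{h+\delta}{1+\delta}\Big)^{(1-\eta)\rho}.$$
The same bound holds at the end of every period. As $L\to\infty$, both $\delta$ and $\eta$ tend to zero. ∎

## V. Examples

We first evaluate the gains for small junctions and show that Assumption 2 cannot be dropped. We then turn to multi-commodity flows.

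### A. Small Junctions

Table I lists values given by Theorem 3 and (1). The column $n=1$ is also the largest equilibrium mass in a network of any size. At load $0.9$, redistributing the inflow over time among five links can raise the mean mass from $9$ to more than $670$, without ever changing the load.

**Table I.** Worst-case mean and peak mass for $\kappa=1$, rounded to two decimals.

| | $n=1$ | $n=2$ | $n=3$ | $n=4$ | $n=5$ | $n\to\infty$ |
|---|---|---|---|---|---|---|
| $M_n$, $\rho=0.4$ | 0.67 | 0.78 | 0.86 | 0.92 | 0.97 | 2 |
| $M_n$, $\rho=0.5$ | 1 | 1.25 | 1.45 | 1.62 | 1.78 | $\infty$ |
| $M_n$, $\rho=0.9$ | 9 | 29.25 | 85.33 | 241.05 | 673.58 | $\infty$ |
| $P_n$, $\rho=0.9$ | 9 | 99 | 999 | 9999 | 99999 | $\infty$ |

For the general outflow functions allowed in [1], the linear dependence on $h$ in (5) is necessary, even with two links.

**Example 1:** Let $h\ge1$, $R=0$, $c=(1/h,1)$ and $d=(2h,1)$. Let
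$$z_i=c_i\,\frac{d_ix_i}{d_1x_1+d_2x_2}\cdot\frac{\|x\|}{\kappa+\|x\|},$$
with $z=0$ at $x=0$. Then $\sum_iz_i/c_i=\|x\|/(\kappa+\|x\|)$, so (5) still holds. Put $\gamma=\kappa\rho/\epsilon$.

Under the inflow $(\rho/h,0)$, the mass $x_2$ tends to zero, and the equation for $\dot V$ shows that $x_1\to\gamma$. Starting from $(\gamma,0)$, apply the inflow $(0,\rho)$ for a time $T=h\gamma/2$. During this time $x_1\ge\gamma/2$ and $x_2\le\rho T$, so $z_2\le x_2/(2hx_1)\le\rho/2$. Hence $x_2(T)\ge\rho h\gamma/4$.

Alternating the two inflows, with increasingly long first phases, gives $\limsup\|x\|\ge\rho h\gamma/4$. This is $\rho/4$ times the bound (5).

### B. Multi-Commodity Flows

Consider the cycle of two links in [1, Example 1], where the total outflow of a link is its capacity times $1-e^{-s}$, and $s$ is its total mass. Let it carry $n$ perfectly mixed commodities, each with its own routing matrix.

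By Remark 1, the peak is at most $P_{2n}$ and the mean is at most $M_{2n}$, with $\kappa=1$. For $\rho<1/2$, the mean is thus at most $\rho/(1-2\rho)$, for any number of commodities. The next result shows that the exponential growth also occurs in this model.

**Proposition 2:** For the two-link cycle with $n$ commodities, take the supremum over the two capacities, the routing matrices, and the periodic admissible trajectories. The supremum of the peak mass is at least $\rho(1-\rho)^{-(n-1)}$. If $\rho>1/2$, the supremum of the mean mass is at least
$$(1-\rho)(2\rho-1)^2\big(4\rho(1-\rho)\big)^{-(n-1)} .$$

*Proof:* Let $\psi(s)=s/(1-e^{-s})$, with $\psi(0)=1$. This function is increasing, and $\psi(s)-s=s/(e^s-1)$ is decreasing. Hence $\psi$ is $1$-Lipschitz and $\max\{1,s\}\le\psi(s)\le1+s$. Take $c_k$, $B_k$, $\mathcal T$ and $N$ from Lemma 3 and its proof, with $q_1=\dots=q_{n-1}=q$.

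Give link 1 the capacity $c_n$ and link 2 a capacity $L>c_n$. Commodity $k$ has the routing $R^k_{12}=1-c_k/c_n$ and $R^k_{21}=1$. By (4), its weight on link 1 is $(1+(c_n-c_k)/L)/c_k$. Feed it into link 1 at the rate $\rho_Lc_kB_k$, where $\rho_L=\rho/(1+c_n/L)$. The load is then at most $\rho$.

Let $\xi_k$ and $u_k$ be the masses of commodity $k$ on links 1 and 2, and let $X=\|\xi\|$. In the time $\theta$ with $dt=\psi(X)\,d\theta$,
$$\frac{d(\xi_k+u_k)}{d\theta}=c_k\big(\rho_LB_k\psi(X)-\xi_k\big),\qquad\frac{du_k}{d\theta}=(c_n-c_k)\xi_k-Lu_k\frac{\psi(X)}{\psi(\|u\|)}.\tag{20}$$
Define $\eta$ by $1-e^{-\eta}=c_n/L$, and let $\tilde V=\sum_k(\xi_k+u_k)/c_k\le X+\|u\|$. Then
$$\frac{d\|u\|}{d\theta}\le\psi(X)\big(c_n-L(1-e^{-\|u\|})\big),\qquad\frac{d\tilde V}{d\theta}=\rho_L\psi(X)-X\le\rho-\epsilon X .$$
The set $\{\xi,u\ge0:\ \|u\|\le\eta,\ \tilde V\le\eta+\rho/\epsilon\}$ is therefore forward invariant. It is compact and convex, so Brouwer's theorem gives a $1$-periodic solution of (20) in it.

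For this solution, $\xi_k+u_k=\mathcal A_k[\rho_LB_k\psi(X)+u_k]$. Periodicity of $\tilde V$ gives $|X|_1\le\rho/\epsilon$, and hence $|\psi(X)|_1\le1/\epsilon$. Summing over $k$, we obtain
$$|X-\mathcal TX|_1\le2\eta+\frac{\rho-\rho_L}{\epsilon}.$$
Since $\mathcal T$ is a contraction, $|X-N|_1\to0$ as $L\to\infty$. By choosing first $\omega$ and then $L$ large, we can thus make $|X-N^*|_1$ arbitrarily small.

From (17) and $\psi(s)\ge\max\{1,s\}$,
$$N_n\ge\rho(1-q)(\epsilon+\rho q)^{-(n-1)}.$$
As in Theorem 3, the supremum of the peak is at least $N_n$. Letting $q\to0$ proves the first claim.

By the Cauchy–Schwarz inequality, the mean mass in the original time is at least
$$\frac{\int_0^1X\psi(X)}{\int_0^1\psi(X)}\ge\epsilon\int_0^1X^2B_n\ge\epsilon\,\frac{\big(\int_0^1XB_n\big)^2}{\int_0^1B_n}.$$
The right side tends to $\epsilon N_n^2q^{n-1}$ as $|X-N^*|_1\to0$. For $\rho>1/2$, let $q\to\epsilon/\rho<1$ through rational values. Then $\rho(1-q)\to2\rho-1$ and $q/(\epsilon+\rho q)^2\to1/(4\rho\epsilon)$, which proves the second claim. ∎

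## VI. Conclusions

For networks with at least proportional service, we have determined the exact worst-case peak and average costs under the load condition of [1]. The bound on the total mass improves from order $h$ to order $h^\rho$, and no further. In terms of the number of links, the worst-case peak is exponential at every load, and the worst-case mean is exponential at every load above $1/2$. A single junction is already the worst case for both.

Two questions remain open. One is the exact worst-case average cost when both $n$ and $h$ are prescribed. The other is the exact gain of multi-commodity networks with given numbers of physical links and commodities, where Proposition 2 and the upper bounds have different exponential rates.

## References

[1] G. Nilsson and S. Coogan, "The strong integral input-to-state stability property in dynamical flow networks," arXiv:2111.09727, 2021.

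[2] A. Chaillet, D. Angeli, and H. Ito, "Combining iISS and ISS with respect to small inputs: The Strong iISS property," *IEEE Trans. Automatic Control*, vol. 59, 2014.

[3] M. Bramson, "Convergence to equilibria for fluid models of head-of-the-line proportional processor sharing queueing networks," *Queueing Systems*, vol. 23, 1996.

[4] G. Nilsson and G. Como, "Generalized proportional allocation policies for robust control of dynamical flow networks," arXiv:1907.02045, 2019.

[5] D. Sipione and G. Como, "On the stability of dynamical multi-commodity flow networks," arXiv:2508.17804, 2025.

[6] R. Motwani, S. Phillips, and E. Torng, "Nonclairvoyant scheduling," *Theoretical Computer Science*, vol. 130, 1994.

[7] B. Kalyanasundaram and K. Pruhs, "Speed is as powerful as clairvoyance," *Journal of the ACM*, vol. 47, 2000.

[8] J. Edmonds, "Scheduling in the dark," *Theoretical Computer Science*, vol. 235, 2000.

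[9] L. Kleinrock, *Queueing Systems, Volume II: Computer Applications*. Wiley, 1976.

[10] A. M. Garsia, "On a convex function inequality for martingales," *Annals of Probability*, vol. 1, 1973.

[11] D. C. Cox, "Some sharp martingale inequalities related to Doob's inequality," in *Inequalities in Statistics and Probability*, IMS Lecture Notes–Monograph Series, vol. 5, 1984.

[12] M. Beiglböck and M. Nutz, "Martingale inequalities and deterministic counterparts," *Electronic Journal of Probability*, vol. 19, no. 95, 2014.
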